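# Submodular Bandits Under Multiple Constraints: An Approximation Ratio Independent of the Number of Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear submodular bandit problem under $l$ knapsack constraints and a $k$-system constraint. Takemori et al. (2020) proved an $\widetilde O(\sqrt T)$ bound on the approximation regret for the ratio $1/((1+\varepsilon)(k+2l+1))$. We obtain regret of the same order for two larger ratios. Our first algorithm replaces $k+2l+1$ by $k+l+1$ and takes nearly linear time per round. Our second algorithm replaces it by
$$1+\frac{k}{1-\mathrm e^{-k}}<k+1.582,$$
which does not depend on $l$. It takes polynomial time for fixed $l$ and $\varepsilon$, and nearly linear time when costs are small relative to the budgets. Both algorithms are deterministic. To our knowledge, both also improve the offline results for general $k$-systems, where $k+1/2$ is a known lower bound even without knapsacks.

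## 1 INTRODUCTION

In a combinatorial bandit problem, an agent repeatedly chooses several items and learns from the rewards they produce. A recommender system is a typical example. Similar items are partly redundant, so the value of a list is naturally a submodular function. Yue and Guestrin (2011) modeled the task of learning such a function as the *linear submodular bandit problem*.

A list often has to meet several requirements. A news service may limit reading time, licensing fees, and the number of articles on each topic. The first two limits are knapsack constraints, and the topic quotas form a $k$-system. Takemori et al. (2020) formulated the bandit problem with $l$ knapsacks and a $k$-system. Their algorithm AFSM-UCB competes with a fraction $1/((1+\varepsilon)(k+2l+1))$ of the optimum, so every additional budget weakens the guarantee.

AFSM-UCB uses costs to filter items, and then ranks the remaining items by their upper confidence bounds (UCBs). We instead split the UCB of a selected item into two parts. One part pays for the budget that the item consumes. Only the other part is charged for the optimal items that it blocks in the $k$-system. A fixed split halves the dependence on $l$, and a split computed by multiplicative updates removes it.

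### OUR CONTRIBUTIONS

Let $n$ be the number of items, and put $\kappa=k/(1-\mathrm e^{-k})$.

1. We propose NET-UCB, which attains the ratio $1/((1+\varepsilon)(k+l+1))$ with a number of UCB evaluations nearly linear in $n$ (Section 5.2).
2. We propose OFFER-UCB, which attains the ratio $1/((1+\varepsilon)(1+\kappa))$ (Section 5.3). We have $1+\kappa<k+l+1$ for all $k,l\ge1$.
3. We prove high-probability regret bounds for these ratios, of the same order as the bound for AFSM-UCB (Section 6). The proofs also give offline algorithms with the same ratios.

## 2 RELATED WORK

### 2.1 SUBMODULAR MAXIMIZATION

In this section we quote the factor $1/\alpha$ for a ratio $\alpha$, and we suppress $\varepsilon$.

For a $k$-system and $l$ knapsacks, Badanidiyuru and Vondrák (2014) obtained $k+2l+1$ in nearly linear time. Li et al. (2022) improved this to $k+7l/4+1$. They also observed that an enumeration idea of Badanidiyuru et al. (2020) gives $k+l+1$ in $\widetilde O(n^3)$ time. We know of no better factor for general $k$-systems. Feldman et al. (2017) showed that polynomially many oracle queries cannot beat $(1-\mathrm e^{-1/k})^{-1}\ge k+1/2$ by a constant, even without knapsacks.

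Better offline factors are known for narrower classes, and we do not improve them:

- $\mathrm e/(\mathrm e-1)$ for one matroid and fixed $l$ (Chekuri et al., 2010);
- $(k+1)/(1-\mathrm e^{-k-1})$ for $k$ matroids and one knapsack (Sarpatwar et al., 2019);
- $k+1$ for a $k$-matchoid and $l\le k$ (Badanidiyuru et al., 2020);
- $0.819k+O(\sqrt k)$ for $k$ matroids without knapsacks (Feldman and Ward, 2026).

These results use exchange properties that general $k$-systems lack.

Several of our ingredients are known. Decreasing thresholds are due to Badanidiyuru and Vondrák (2014), and we count blocked items as in Calinescu et al. (2011, Appendix B). Subtracting a price from a marginal gain is a Lagrangian idea that also drives the local search of Badanidiyuru et al. (2020). OFFER-UCB uses multiplicative budget prices (see Azar and Gamzu, 2012), multiplicative updates with entropy projections (Herbster and Warmuth, 2001), and partial enumeration (Kulik et al., 2013). The distribution in its analysis is modeled on the random bid that Syrgkanis and Tardos (2013) use for first-price auctions.

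### 2.2 SUBMODULAR BANDIT PROBLEMS

Yue and Guestrin (2011) treated a cardinality constraint, and Yu et al. (2016) treated one knapsack. Takemori et al. (2020) is the closest work to ours. The reductions of Nie et al. (2023) and Quinn and Aggarwal (2026) address a different model, with one observation per round and no linear structure. Table 1 compares the results for general $k$-systems.

**Table 1.** Factors and numbers of evaluations (per round, for bandits), with $l$ and $\varepsilon$ fixed.

| Method | Setting | Factor | Evaluations |
|---|---|---|---|
| Takemori et al. (2020) | bandit | $k+2l+1$ | $\widetilde O(mn)$, for lists of length at most $m$ |
| Li et al. (2022) | offline | $k+7l/4+1$ | $\widetilde O(n)$ |
| Observation in Li et al. (2022) | offline | $k+l+1$ | $\widetilde O(n^3)$ |
| NET-UCB | both | $k+l+1$ | $\widetilde O(n)$ |
| OFFER-UCB, small costs | both | $k+1+k/(\mathrm e^k-1)$ | $\widetilde O(n)$ |
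| OFFER-UCB, arbitrary costs | both | $k+1+k/(\mathrm e^k-1)$ | polynomial |

## 3 DEFINITION

Let $\mathcal N$ be a ground set of $n\ge2$ items. A *list* is an ordered subset of $\mathcal N$. We write $S^{(1:i)}$ for the first $i$ items of $S$, $S+e$ for $S$ with $e$ appended, and $ZS$ for the concatenation of disjoint lists $Z$ and $S$.

### 3.1 SUBMODULAR FUNCTION

For $f:2^{\mathcal N}\to\mathbb R$, put $\Delta f(e\mid S)=f(S\cup\{e\})-f(S)$. The function $f$ is *monotone* if these marginal gains are non-negative. It is *submodular* if $\Delta f(e\mid S)\ge\Delta f(e\mid S')$ whenever $S\subseteq S'$ and $e\notin S'$.

### 3.2 $k$-SYSTEM AND KNAPSACK CONSTRAINTS

Let $\mathcal I\subseteq2^{\mathcal N}$ be non-empty and closed under taking subsets. Its members are called *independent*. For an integer $k\ge1$, it is a *$k$-system* if, for every $Y\subseteq\mathcal N$, the sizes of any two maximal independent subsets of $Y$ differ by a factor of at most $k$.

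Let $c_1,\dots,c_l:\mathcal N\to\mathbb R_{>0}$ be costs, extended additively to sets, and put $c=\sum_jc_j$. A set $S$ is *feasible* if $S\in\mathcal I$ and $c_j(S)\le1$ for all $j$. After deleting useless items, we may assume that every singleton is feasible. Let $m$ be the largest size of a feasible set.

## 4 PROBLEM FORMULATION

We use the model of Takemori et al. (2020). In round $t=1,\dots,T$, the algorithm plays a feasible list $S_t=(e_t^{(1)},\dots,e_t^{(m_t)})$ and observes
$$y_t^{(i)}=\Delta f\big(e_t^{(i)}\mid S_t^{(1:i-1)}\big)+\varepsilon_t^{(i)},\qquad 1\le i\le m_t .$$

### 4.1 ASSUMPTIONS ON THE SCORE FUNCTION $f$

The function $f=\sum_{i=1}^dw_if_i$ is non-negative, monotone and submodular. The functions $f_i$ are known. The vector $w$ is unknown and satisfies $\|w\|_2\le B$. The features $x(e\mid S)=(\Delta f_i(e\mid S))_{i=1}^d$ satisfy $\|x(e\mid S)\|_2^2\le A$.

### 4.2 ASSUMPTIONS ON THE NOISE

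Order the observations lexicographically by $(t,i)$. Conditionally on the earlier observations and on the lists chosen up to round $t$, the noise $\varepsilon_t^{(i)}$ is $R$-sub-Gaussian.

### 4.3 APPROXIMATION REGRET

Let $O$ be a feasible set maximizing $f$. For $\alpha\in(0,1)$, the *$\alpha$-regret* is
$$\mathrm{Reg}_\alpha(T)=\sum_{t=1}^T\big(\alpha f(O)-f(S_t)\big).$$
Subtracting $f(\emptyset)$ from $f$ preserves the observations and can only increase this quantity. We therefore assume $f(\emptyset)=0$.

## 5 ALGORITHM

### 5.1 UCB SCORES

Fix $\lambda>0$ and $\delta\in(0,1)$. With $x_t^{(i)}=x(e_t^{(i)}\mid S_t^{(1:i-1)})$, define
$$M_t=\lambda I+\sum_{s\le t}\sum_ix_s^{(i)}(x_s^{(i)})^{\mathrm T},\qquad \hat w_t=M_t^{-1}\sum_{s\le t}\sum_iy_s^{(i)}x_s^{(i)},$$
$$\Gamma_t=\ln\det(\lambda^{-1}M_t),\qquad \beta_t=B\sqrt\lambda+R\sqrt{\Gamma_t+2\ln(1/\delta)} .$$
We write $\|x\|_M=\sqrt{x^{\mathrm T}Mx}$.

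**Proposition 1** (Abbasi-Yadkori et al., 2011, Theorem 2). *With probability at least $1-\delta$, we have $\|\hat w_t-w\|_{M_t}\le\beta_t$ for all $t\ge0$.*

Let $\mathcal F$ denote this event. In round $t$, our algorithms use the score
$$u(e\mid S)=\max\Big\{0,\ \hat w_{t-1}\cdot x(e\mid S)+\beta_{t-1}\|x(e\mid S)\|_{M_{t-1}^{-1}}\Big\}.$$
On $\mathcal F$, the Cauchy–Schwarz inequality gives
$$0\le u(e\mid S)-\Delta f(e\mid S)\le2\beta_{t-1}\|x(e\mid S)\|_{M_{t-1}^{-1}}.\tag{1}$$

We call any score satisfying the left inequality *optimistic*. It need not have diminishing returns. For $S=(e_1,e_2,\dots)$, put
$$U(S\mid Z)=\sum_iu\big(e_i\mid ZS^{(1:i-1)}\big),\qquad U(S)=U(S\mid\emptyset),\qquad \nu=\max_eu(e\mid\emptyset).$$
An optimistic score satisfies $U(S\mid Z)\ge f(Z\cup S)-f(Z)$ and $f(O)\le n\nu$.

In each round, both algorithms build a collection of *candidate* lists, which always includes the singletons. They play a candidate maximizing $U$. If $\nu=0$, they play any singleton, so we assume $\nu>0$ below.

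Fix $\varepsilon\in(0,1]$ and set
$$q=\lceil48/\varepsilon\rceil,\qquad \xi=1/q,\qquad L=\lceil\log_{1+\xi}(n/\xi)\rceil.$$
Given a scale $\rho>0$, the *levels* are $\tau_i=\rho(1+\xi)^{-i}$ for $0\le i\le L$. Note that $n\tau_L\le\xi\rho$.

### 5.2 NET-UCB

The *net score* of an item is $\pi(e\mid S)=u(e\mid S)-\rho c(e)$.

> **Algorithm 1 (sub-algorithm).** Input: a scale $\rho$, an initial list $S$, and a first pass $s$.
>
> 1. For $i=s,\dots,L$, make a pass over the items $e\notin S$. Append $e$ to $S$ whenever $S+e$ is feasible and $\pi(e\mid S)\ge\tau_i$.
> 2. Return $S$.

To *test* a scale $\rho$, we run Algorithm 1 with $S=\emptyset$ and $s=1$. If $k=1$, the test includes further runs. For $1\le s\le L$ and $1\le j\le l$, let
$$E_{s,j}=\{e:\ \pi(e\mid\emptyset)\ge\tau_s,\ \ c_{j'}(e)\le1/2\text{ for all }j'\ne j\}.$$
For each non-empty $E_{s,j}$, we take an item $e\in E_{s,j}$ minimizing $c_j$ and run Algorithm 1 with initial list $(e)$ and first pass $s$.

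All returned lists become candidates. The test *succeeds* if one of them has $U(S)\ge\rho$.

> **Algorithm 2 (NET-UCB, one round).**
>
> 1. Set $i_-=0$ and $i_+=L$.
> 2. While $i_+-i_->1$, let $i=\lfloor(i_-+i_+)/2\rfloor$ and test $\rho=\nu(1+\xi)^i$. Set $i_-=i$ on success and $i_+=i$ on failure.
> 3. Play a candidate maximizing $U$.

### 5.3 OFFER-UCB

Put
$$\gamma=\xi^{-1}\ln(2l/\xi),\qquad \eta=\xi/\gamma=\xi^2/\ln(2l/\xi).$$
The algorithm extends a feasible prefix $Z$ with $c_j(Z)<1$ for all $j$. The residual costs and the set of small items are
$$\bar c_j(e)=\frac{c_j(e)}{1-c_j(Z)},\qquad \mathcal N_Z=\{e\notin Z:\ \bar c_j(e)\le\eta\text{ for all }j\}.$$

Let $V=\{2^{-i}\rho:0\le i\le\lceil\log_2n\rceil\}$. An *offer* is a triple
$$a=(e,v,r)\in\mathcal A=\mathcal N_Z\times V\times\{1,\dots,q-1\}.$$
It caps the score of $e$ at $v$, and compares the fraction $r\xi$ of the capped score with the current level. We put $\bar c_j(a)=\bar c_j(e)$ and $\omega_a=(\kappa-kr\xi)v>0$.

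For a vector $z$ indexed by offers, put $\bar c_j(z)=\sum_az_a\bar c_j(a)$. We call $z\in(0,1]^{\mathcal A}$ *admissible* if $\bar c_j(z)\le1-4\xi$ for all $j$. One can think of $z_a$ as a probability of accepting offer $a$. The next procedure simulates these random decisions deterministically, using prices $p_j$.

> **Algorithm 3 (sub-algorithm).** Input: $Z$, $\rho$, and an admissible $z$.
>
> 1. Set $S=\emptyset$, $g=0\in\mathbb R^{\mathcal A}$, and $p_j=\xi\rho/l$ for all $j$. All offers are unmarked.
> 2. For $i=1,\dots,L$, make a pass over the items $e\in\mathcal N_Z\setminus S$. If $ZS+e$ is independent, compute $u_e=u(e\mid ZS)$. Then process, one at a time, the unmarked offers $a=(e,v,r)$ with $r\xi\min\{u_e,v\}\ge\tau_i$:
>    - Mark $a$ and set $g_a=(\kappa-kr\xi)\min\{u_e,v\}$.
>    - Set $\chi_a=1$ if $g_a\ge\gamma\sum_jp_j\bar c_j(e)$, and $\chi_a=0$ otherwise.
>    - Multiply each $p_j$ by $1+\gamma(\chi_a-z_a)\bar c_j(e)$.
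>    - If $\chi_a=1$, append $e$ to $S$ and process no further offers of $e$. If now $\kappa U(S\mid Z)\ge\rho$, *stop early* and go to Step 3.
> 3. Return $ZS$ and $g$.

The main algorithm raises the weights of the marked offers and then restores admissibility. Put $H=\kappa nq|V|$ and $J=\lceil\xi^{-2}(3\ln H+1)\rceil$.

> **Algorithm 4 (OFFER-UCB, one round).** Input: an integer $h\ge0$.
>
> 1. Make every feasible set $Z$ with $|Z|\le h$, in an arbitrary order, a candidate.
> 2. For each such $Z$ with $|Z|=h$ and all $c_j(Z)<1$, and each $\rho\in\{2^i\nu:1\le i\le\lceil\log_2n\rceil\}$, set all $z_a=1/H$ and repeat the following $J$ times:
>    - Run Algorithm 3 and make its list a candidate.
>    - Replace each $z_a$ by $\min\{1,\ z_a(1+\xi g_a/\omega_a)\}$.
>    - For $j=1,\dots,l$ in turn, if $\bar c_j(z)>1-4\xi$, replace each $z_a$ by $z_a\exp(-\mu\bar c_j(a)/\omega_a)$. Choose $\mu>0$ so that the new $\bar c_j(z)$ lies in $[1-5\xi,1-4\xi]$.
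> 3. Play a candidate maximizing $U$.

The initial $z$ is admissible because $\bar c_j(z)\le\eta$. The corrections for $j=1,\dots,l$ only decrease weights, so every later input to Algorithm 3 is admissible too. Lemma 3 shows that all candidates are feasible, whether or not $\mathcal F$ holds.

### 5.4 COMPUTATIONAL COMPLEXITY

Like Takemori et al. (2020), we count score evaluations per round. The notation $\widetilde O$ hides factors polylogarithmic in $n$, $k$ and $1/\varepsilon$. A run of either sub-algorithm makes $O(nL)$ evaluations and independence queries.

NET-UCB makes $O(\log L)$ tests. It therefore uses $\widetilde O(n/\varepsilon)$ evaluations if $k\ge2$, and $\widetilde O(ln/\varepsilon^2)$ if $k=1$. OFFER-UCB makes $O(n^hJ\log n)$ runs, and hence $\widetilde O(n^{h+1}/\varepsilon^3)$ evaluations.

Finding $\mu$ requires no evaluations. Put $t_a=\bar c_j(a)/\omega_a$. Before the correction, $\bar c_j(z)<1$, so the corrected value is a decreasing, 1-Lipschitz function of $\ln\mu$. A suitable $\mu$ lies between $\xi/\max_at_a$ and $1/\min_at_a$, and bisection on $\ln\mu$ finds one. The remaining arithmetic adds a factor polynomial in $l$, $1/\varepsilon$ and $\log n$.

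## 6 MAIN RESULTS

### 6.1 STATEMENT OF THE MAIN RESULTS

**Theorem 1.** *Let $\kappa=k/(1-\mathrm e^{-k})$, and consider any of the following cases.*

*(a) The costs are arbitrary, the algorithm is NET-UCB, and $\alpha=\dfrac1{(1+\varepsilon)(k+l+1)}$.*

*(b) All $c_j(e)\le\eta$, the algorithm is OFFER-UCB with $h=0$, and $\alpha=\dfrac1{(1+\varepsilon)(1+\kappa)}$.*

*(c) The costs are arbitrary, the algorithm is OFFER-UCB with $h=\lceil l/\eta\rceil$, and $\alpha=\dfrac1{(1+\varepsilon)(1+\kappa)}$.*

*Then every played list is feasible. With probability at least $1-\delta$, for all $T$,*
$$\mathrm{Reg}_\alpha(T)\le2\beta_T\sqrt{2mT\Gamma_T}+2\alpha f(O)\Gamma_T .$$
*The last term can be omitted if $\lambda\ge mA$. In particular, for $\lambda=1$ and $T\ge\max\{m,2\}$, treating $A,B,R$ as constants,*
$$\mathrm{Reg}_\alpha(T)=O\big(d\sqrt{mT}\ln(mT/\delta)\big).$$

Theorem 1 rests on a deterministic statement about a single round.

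**Theorem 2.** *In each case of Theorem 1, and for every optimistic score, the selected list $S$ satisfies $U(S)\ge\alpha f(O)$.*

**Remark.**

1. Taking $u=\Delta f$ in Theorem 2 gives offline algorithms with the same ratios.
2. For $k=3$ and $l=4$, the factor of Takemori et al. is $12$, and the nearly linear time factor of Li et al. is $11$. Case (a) gives $8$, and cases (b) and (c) give less than $4.16$, up to $1+\varepsilon$.
3. The factor $1+\kappa$ exceeds the offline lower bound of Feldman et al. (2017) by at most $1/2+k/(\mathrm e^k-1)$.
4. In case (c), $h=O(l\varepsilon^{-2}\ln(2l/\varepsilon))$. The running time is polynomial for fixed $l$ and $\varepsilon$, but its degree is large. Cases (a) and (b) are nearly linear in $n$ and polynomial in $l$ and $1/\varepsilon$.

### 6.2 SKETCH OF THE PROOF OF THEOREM 1

The appendix contains the full proof. Here we ignore the prefix $Z$ and errors of order $\xi$. Let $G$ be the sum of the levels at which the items of $S$ were selected. The loss caused by the $k$-system is at most $kG$, which may be much less than $kU(S)$.

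For NET-UCB, we have $G+\rho c(S)\le U(S)$. If a test fails, the optimal items blocked by the knapsacks have total net value at most $k\rho c(S)$. The two losses therefore add up to at most $kU(S)<k\rho$. The price of $O$ is at most $l\rho$, and $f(S)<\rho$, so $f(O)\le(k+l+1)\rho$.

For OFFER-UCB, the prices ensure $g\cdot z\le\kappa U(S)-kG$. We compare $z$ with a vector $z^*$ that spreads each optimal item over the fractions $\theta\in[0,1]$ with density $1/(\kappa-k\theta)$. The constant $\kappa$ is chosen so that
$$\int_0^1\frac{d\theta}{\kappa-k\theta}=\frac1k\ln\frac{\kappa}{\kappa-k}=1.\tag{2}$$
This vector satisfies $g\cdot z^*\ge f(O)-U(S)-kG$. The terms $kG$ cancel, and we get
$$g\cdot(z^*-z)\ge f(O)-(1+\kappa)U(S).$$
The multiplicative updates make the left side small in some iteration.

Finally, Theorem 2 bounds the regret of a round by the confidence width of the played list. The sum of these widths is sublinear in $T$.

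## 7 CONCLUSIONS

For any fixed number of knapsacks, the submodular bandit problem under a $k$-system admits a polynomial-time algorithm with $\widetilde O(\sqrt T)$ regret at a factor arbitrarily close to $k+1+k/(\mathrm e^k-1)$. In nearly linear time, this factor is attainable for small costs, and $k+l+1$ is attainable for arbitrary costs.

Our results are theoretical, and we have not evaluated the algorithms experimentally. We leave open whether the term $k/(\mathrm e^k-1)$ is necessary and how far the enumeration in case (c) can be reduced.

## APPENDIX

## A PROOF OF THE MAIN THEOREMS

In Sections A.1–A.3 we fix one round. Except in Lemma 3, the score is assumed to be optimistic.

### A.1 THRESHOLD PASSES UNDER A $k$-SYSTEM CONSTRAINT

Let $Z\subseteq O$. Let $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_L=S$ be disjoint from $Z$, with $Z\cup S\in\mathcal I$. In Sections A.2 and A.3, $S_i$ is the list after pass $i$. An item of $S_i\setminus S_{i-1}$ has *level* $\tau_i$, and $G$ is the sum of the levels of the items of $S$.

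An item $o\in O\setminus Z$ is *open at $i$* if $o\notin S_i$ and $Z\cup S_i\cup\{o\}\in\mathcal I$. Every such item is open at $0$, and an item that ceases to be open never reopens. Let $i(o)$ be the last index at which $o$ is open, and put $\tau(o)=\tau_{i(o)}$.

**Lemma 1.** *There is a set $D\subseteq O\setminus Z$ with $|D|\le(k-1)|Z|$ such that*
$$\sum_{o\in O\setminus(Z\cup D)}\tau(o)\le(1+\xi)kG+\xi\rho .$$

*Proof.* Let $C_i=\{o\in O\setminus Z:i(o)<i\}$. The set $Z\cup S_i$ is a maximal independent subset of $Z\cup S_i\cup C_i$, and $Z\cup C_i$ is independent. Hence $|Z|+|C_i|\le k(|Z|+|S_i|)$.

Order $O\setminus Z$ by increasing $i(o)$. Let $D$ consist of the first $(k-1)|Z|$ items, or of all items if there are fewer. Each $C_i$ is an initial segment of this order, so $|C_i\setminus D|\le k|S_i|$. Moreover,
$$\tau(o)=\tau_L+\sum_{i:\,o\in C_i}(\tau_{i-1}-\tau_i).$$
The sum in the lemma is therefore at most
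$$n\tau_L+k\sum_{i=1}^L(\tau_{i-1}-\tau_i)|S_i|\le\xi\rho+k\sum_{i=1}^L\tau_{i-1}|S_i\setminus S_{i-1}|=\xi\rho+(1+\xi)kG.\qquad\square$$

### A.2 SOLUTIONS OF NET-UCB AT EACH ROUND

**Lemma 2.** *If the test of a scale $\rho>\nu$ fails, then $f(O)\le(1+\xi)(k+l+1)\rho$.*

*Proof.* If $\pi(o\mid\emptyset)<\tau_L$ for all $o\in O$, then $f(O)\le\sum_{o\in O}u(o\mid\emptyset)\le l\rho+\xi\rho$, and we are done. Assume otherwise.

**Choice of a run.** If $k\ge2$, we consider the run from the empty list, with $s=1$.

If $k=1$, let $s$ be the smallest index such that some $o^*\in O$ has $\pi(o^*\mid\emptyset)\ge\tau_s$. Since $\nu<\rho$, we have $s\ge1$ and $c(o^*)<1$. Thus at most one cost of $o^*$ exceeds $1/2$, and $o^*\in E_{s,j^*}$ for some $j^*$. We consider the run for $(s,j^*)$. We count its initial item $e_1$ as part of pass $s$, so that $S_0=\dots=S_{s-1}=\emptyset$. This run has the following property:
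$$\text{for every }j,\text{ at most one }o\in O\text{ satisfies }c_j(e_1)+c_j(o)>1.\tag{3}$$
Indeed, for $j\ne j^*$, such an item has $c_j(o)>1/2$. For $j=j^*$ and $o\ne o^*$, we have $c_j(e_1)+c_j(o)\le c_j(o^*)+c_j(o)\le1$.

Let $S=(e_1,e_2,\dots)$ be the output of the chosen run, and let $\theta_1\ge\theta_2\ge\cdots$ be the levels of its items. Each item had a net score of at least its level when it was added. Since the test fails,
$$G+\rho c(S)\le U(S)<\rho.\tag{4}$$

**Net values of optimal items.** For $o\in O\setminus S$, put $\zeta(o)=\Delta f(o\mid S)-\rho c(o)$. We claim that
$$\text{if }S_i+o\text{ is feasible, then }\zeta(o)<\tau_i.\tag{5}$$
By submodularity and optimism, $\zeta(o)\le\pi(o\mid S')$ for every prefix $S'$ of $S$. If $i<s$, then $\pi(o\mid\emptyset)<\tau_i$. If $i\ge s$, pass $i$ examined $o$ at a prefix $S'\subseteq S_i$ and rejected it, although $S'+o$ was feasible. Hence $\pi(o\mid S')<\tau_i$. This proves (5).

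If $S+o$ is infeasible, let $r(o)$ be the smallest $r$ for which $S^{(1:r)}+o$ is infeasible. If this set violates a knapsack constraint, choose one such knapsack $j$ and put $o$ in a set $K_j$.

Suppose that $o\in O\setminus S$ lies in no $K_j$. Then either $S+o$ is feasible, or $S^{(1:r(o))}+o\notin\mathcal I$. In the second case, the prefix $S_{i(o)}$ has fewer than $r(o)$ items. In both cases $S_{i(o)}+o$ is feasible, so $\zeta(o)<\tau(o)$. Lemma 1 with $Z=\emptyset$ gives
$$\sum_{o\in O\setminus(S\cup K_1\cup\dots\cup K_l)}\zeta(o)\le(1+\xi)kG+\xi\rho.\tag{6}$$

Next we prove that, for every $j$,
$$\sum_{o\in K_j}\zeta(o)\le(1+\xi)k\rho\,c_j(S).\tag{7}$$
Put $b=c_j(S)$. Every $o\in K_j$ has $c_j(o)>1-b$.

**Case One: $b\le1/2$.** Then $|K_j|\le1$. An item $o\in K_j$ has $\zeta(o)\le\nu-\rho(1-b)<\rho b$, so (7) holds.

**Case Two: $b>1/2$.** Feasibility of $O$ gives $|K_j|(1-b)\le1$, and (4) gives $G<\rho(1-b)$. Therefore
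$$|K_j|\,G\le\rho\qquad\text{and}\qquad G<\rho/2.$$
Let $o\in K_j$, and let $e_{r(o)}$ belong to pass $i$. Then $S_{i-1}+o$ is feasible, so (5) gives $\zeta(o)<(1+\xi)\theta_{r(o)}$. It suffices to show that $\Sigma=\sum_{o\in K_j}\theta_{r(o)}$ is at most $k\rho/2$.

- If $k\ge2$, then $\Sigma\le|K_j|G\le\rho$.
- If $k=1$ and $|K_j|\le1$, then $\Sigma\le G<\rho/2$.
- If $k=1$ and $|K_j|\ge2$, then by (3) at most one item of $K_j$ has $r(o)=1$. Hence
$$\Sigma\le\theta_1+(|K_j|-1)\theta_2\le|K_j|\frac{\theta_1+\theta_2}2\le\frac{|K_j|G}2\le\frac\rho2 .$$

This proves (7). By monotonicity, submodularity, (6), (7) and (4),
$$\begin{aligned}f(O)&\le f(S)+\rho c(O)+\sum_{o\in O\setminus S}\zeta(o)\\&\le\rho+l\rho+(1+\xi)k\big(G+\rho c(S)\big)+\xi\rho\\&\le(1+\xi)(k+l+1)\rho.\qquad\square\end{aligned}$$

*Proof of Theorem 2, case (a).* Algorithm 2 maintains two invariants. First, some candidate has $U\ge\nu(1+\xi)^{i_-}$. Second,
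$$f(O)\le(k+l+1)\,\nu(1+\xi)^{i_++1}.$$
Initially they hold because of the best singleton and the bound $f(O)\le n\nu$. They are preserved by the definition of success and by Lemma 2. At termination $i_+=i_-+1$, so the selected list satisfies $f(O)\le(1+\xi)^2(k+l+1)U(S)$. Finally, $(1+\xi)^2\le1+\varepsilon$. $\square$

### A.3 SOLUTIONS OF OFFER-UCB AT EACH ROUND

**Lemma 3.** *For any non-negative score and any admissible $z$, the list returned by Algorithm 3 is feasible, and*
$$g\cdot z\le\kappa U(S\mid Z)-kG+\xi\rho .$$

*Proof.* We have $|\gamma(\chi_a-z_a)\bar c_j(a)|\le\gamma\eta=\xi$, so the prices remain positive. Processing offer $a$ changes $\sum_jp_j$ by
$$(\chi_a-z_a)\,\gamma\sum_jp_j\bar c_j(a)\le(\chi_a-z_a)g_a.$$
The inequality follows from the definition of $\chi_a$ and from $0<z_a\le1$. An offer of item $e$ accepted in pass $i$ satisfies $g_a\le\kappa u_e-k\tau_i$. Summing, we find that after each offer has been processed, the current values satisfy
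$$0<\sum_jp_j\le\xi\rho+\kappa U(S\mid Z)-kG-g\cdot z.\tag{8}$$
This gives the stated inequality.

Now consider the moment just before an offer is processed. The run has not stopped, so $\kappa U(S\mid Z)<\rho$, and (8) gives $p_j\le2\rho$. Using $\ln(1+y)\ge y-\xi|y|$ for $|y|\le\xi$, we obtain
$$\xi\gamma=\ln\frac{2l}\xi\ge\ln\frac{p_j}{\xi\rho/l}\ge\gamma\big((1-\xi)\bar c_j(S)-(1+\xi)\bar c_j(z)\big).$$
Thus
$$(1-\xi)\bar c_j(S)\le\xi+(1+\xi)(1-4\xi)\le(1-\xi)^2.$$
It follows that $\bar c_j(S)\le1-\xi\le1-\eta$, so any item of $\mathcal N_Z$ still fits in every knapsack. Independence is checked explicitly. $\square$

We turn to cases (b) and (c) of Theorem 2. If $f(O)\le\nu$, the best singleton suffices. If $|O|\le h$, then $O$ is itself a candidate. We assume that neither holds, and fix the scale $\rho$ of Algorithm 4 with
$$\rho/2<f(O)\le\rho .$$

**Choice of the prefix.** In case (b), let $Z=\emptyset$, so that $\mathcal N_Z=\mathcal N$.

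In case (c), choose $h$ items of $O$ one at a time, each with the largest true marginal gain, and let $Z$ be the resulting set. Costs are positive and $|O|>h$, so $c_j(Z)<1$ for all $j$. Thus Algorithm 4 considers $Z$ in Step 2. The greedy choice, submodularity, and the bounds $\bar c_j(O\setminus Z)\le1$ give
$$\Delta f(o\mid Z)\le f(Z)/h\quad(o\in O\setminus Z),\qquad |(O\setminus Z)\setminus\mathcal N_Z|\le l/\eta\le h.\tag{9}$$

**The comparison vector.** Fix an order of $O\setminus Z$, and let $O_{<o}$ be the set of items preceding $o$. Put $\phi_o=\Delta f(o\mid Z\cup O_{<o})$. Then $\sum_o\phi_o\le\rho$.

Let $v_o$ be the smallest element of $V$ with $v_o\ge\phi_o$. Since $v_o\le2\phi_o+\rho/n$, we have $\sum_ov_o\le3\rho$. Define
$$z^*_{(o,v_o,r)}=\frac{(1-5\xi)\,\xi}{\kappa-kr\xi}\qquad(o\in O\cap\mathcal N_Z,\ 1\le r\le q-1),$$
and let all other coordinates be zero. The integrand in (2) is increasing, so $\sum_{r=1}^{q-1}\xi/(\kappa-kr\xi)\le1$. Hence
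$$0\le z^*_a\le1,\qquad \bar c_j(z^*)\le1-5\xi,\qquad \omega\cdot z^*\le3\rho.\tag{10}$$
The vector $z^*$ is the same for all $J$ iterations.

**Lemma 4.** *For this choice of $Z$ and $\rho$, every run of Algorithm 3 that does not stop early satisfies*
$$g\cdot(z^*-z)\ge f(O)-(1+\kappa)U(ZS)-8\xi\rho .$$

*Proof.* For $o\in O\setminus Z$, put $W_o=\Delta f(o\mid Z\cup S\cup O_{<o})$. Then $0\le W_o\le\phi_o\le v_o$, and
$$\sum_{o\in O\setminus Z}W_o=f(O\cup S)-f(Z\cup S)\ge f(O)-f(Z)-U(S\mid Z).$$

Take $D$ from Lemma 1, and put $C=(O\cap\mathcal N_Z)\setminus D$ and $W=\sum_{o\in C}W_o$. In case (b), $C=O$. In case (c), by (9), $C$ omits at most $h+(k-1)h=kh$ items of $O\setminus Z$, each with $W_o\le f(Z)/h$. In both cases,
$$\rho\ge W\ge f(O)-(k+1)f(Z)-U(S\mid Z).\tag{11}$$

We claim that every $o\in C$ satisfies
$$\sum_{r=1}^{q-1}g_{(o,v_o,r)}\,z^*_{(o,v_o,r)}\ge(1-5\xi)\big((1-\xi)W_o-\tau(o)\big).\tag{12}$$
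This is clear if $W_o\le\tau(o)$. Suppose that $W_o>\tau(o)$. Then $i(o)\ge1$, because $W_o\le\rho=\tau_0$.

Whenever the run evaluates $o$, optimism and submodularity give $\min\{u_o,v_o\}\ge W_o$. Thus every marked offer $(o,v_o,r)$ contributes at least $(1-5\xi)\xi W_o$ to the left side of (12).

Since $o$ is open at $i(o)$, it was evaluated in pass $i(o)$ and was not appended in that pass. Hence every offer $(o,v_o,r)$ with $r\xi W_o\ge\tau(o)$ is marked by the end of that pass. The number of such $r\in\{1,\dots,q-1\}$ is
$$q-\lceil q\tau(o)/W_o\rceil\ge q-1-q\tau(o)/W_o.$$
Multiplying by $(1-5\xi)\xi W_o$ proves (12).

Summing (12) over $C$ and applying Lemma 1, we get
$$g\cdot z^*\ge(1-5\xi)\big((1-\xi)W-(1+\xi)kG-\xi\rho\big)\ge W-kG-7\xi\rho .$$
Now subtract the inequality of Lemma 3 and use (11):
$$g\cdot(z^*-z)\ge f(O)-(k+1)f(Z)-(1+\kappa)U(S\mid Z)-8\xi\rho .$$
The lemma follows from $k\le\kappa$, $f(Z)\le U(Z)$ and $U(ZS)=U(Z)+U(S\mid Z)$. $\square$

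**Lemma 5.** *For this choice of $Z$ and $\rho$, at least one of the $J$ runs of Algorithm 3 satisfies $g\cdot(z^*-z)\le4\xi\rho$.*

*Proof.* With the convention $0\ln0=0$, define
$$\Psi(z)=\sum_a\omega_a\Big(z_a^*\ln\frac{z_a^*}{z_a}-z_a^*+z_a\Big)\ge0 .$$
We have $\omega_a\le\kappa\rho$ and $\kappa|\mathcal A|\le H$. By (10), the initial value of $\Psi$ is therefore at most $(3\ln H+1)\rho$. We follow $\Psi$ through one iteration.

First, $z_a$ is multiplied by $1+\xi g_a/\omega_a$. We have $0\le g_a\le\omega_a$, and $\ln(1+y)\ge(1-\xi)y$ for $0\le y\le\xi$. The change in $\Psi$ is thus at most
$$-\xi(1-\xi)\,g\cdot z^*+\xi\,g\cdot z\le-\xi\big(g\cdot(z^*-z)-3\xi\rho\big),$$
where we used $g\cdot z^*\le\omega\cdot z^*\le3\rho$.

Second, the weights are truncated at $1$. This does not increase $\Psi$, because each summand is increasing for $z_a\ge z^*_a$, and $z_a^*\le1$.

Third, consider the correction for knapsack $j$, along the path $z_a(\mu)=z_a\exp(-\mu\bar c_j(a)/\omega_a)$. Up to the chosen value of $\mu$, we have $\bar c_j(z(\mu))\ge1-5\xi$. By (10),
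$$\frac{d}{d\mu}\Psi(z(\mu))=\bar c_j(z^*)-\bar c_j(z(\mu))\le0 .$$

If the lemma were false, each iteration would decrease $\Psi$ by more than $\xi^2\rho$. After $J$ iterations $\Psi$ would be negative, which is impossible. $\square$

*Proof of Theorem 2, cases (b) and (c).* If one of the $J$ runs stops early, its list has $U(ZS)\ge\rho/\kappa\ge f(O)/\kappa$, which suffices. Otherwise, Lemmas 4 and 5 give a candidate with
$$(1+\kappa)U(ZS)\ge f(O)-12\xi\rho\ge(1-24\xi)f(O)\ge\Big(1-\frac\varepsilon2\Big)f(O)\ge\frac{f(O)}{1+\varepsilon}.\qquad\square$$

### A.4 PROOF OF THEOREM 1

NET-UCB checks feasibility explicitly, and Lemma 3 gives feasibility for OFFER-UCB. In this section, $S_t$ again denotes the list played in round $t$. We work on the event $\mathcal F$ and put
$$s_t=\sum_{i=1}^{m_t}\|x_t^{(i)}\|^2_{M_{t-1}^{-1}}.$$
By Theorem 2, inequality (1) and the Cauchy–Schwarz inequality,
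$$\alpha f(O)-f(S_t)\le U(S_t)-f(S_t)\le2\beta_T\sqrt{ms_t}.\tag{13}$$

A positive semidefinite matrix $P$ satisfies $\det(I+P)\ge1+\operatorname{tr}P$. Applying this to $P=M_{t-1}^{-1/2}(M_t-M_{t-1})M_{t-1}^{-1/2}$ gives $\det M_t\ge(1+s_t)\det M_{t-1}$. Since $\min\{1,s\}\le2\ln(1+s)$ for $s\ge0$, we obtain
$$\sum_{t=1}^T\min\{1,s_t\}\le2\Gamma_T .$$

By (13) and the Cauchy–Schwarz inequality, the rounds with $s_t\le1$ contribute at most $2\beta_T\sqrt{2mT\Gamma_T}$ to the regret. There are at most $2\Gamma_T$ other rounds, and each contributes at most $\alpha f(O)$. If $\lambda\ge mA$, then $s_t\le mA/\lambda\le1$, so there are no such rounds.

The last assertion follows from $\Gamma_T\le d\ln(1+mTA/(d\lambda))$, from $f(O)\le mB\sqrt A$, and from $m\le\sqrt{mT}$ for $T\ge m$. $\square$
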